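# The Price of Uncoordinated Constant Step-Sizes in Gradient-Free Nash Equilibrium Seeking for N-Cluster Games with Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how far apart the clusters' step-sizes may be in the gradient-free Nash equilibrium seeking algorithm of Pang and Hu, when the cost values are measured with bounded, time-varying errors. The costs are smooth, and the game mapping is strongly monotone and Lipschitz with condition number $\kappa>1$. We show that spreading the step-sizes over $J$ octaves multiplies the worst-case contribution of the errors to the limiting mean-square error by $J^{2\beta}$, up to a factor $\ln J$ and constants depending on $\kappa$, where
$$\beta=1-\frac1\pi\arcsin\frac1\kappa .$$
The lower bound comes from explicit quadratic games with $N\ge 2J$ clusters. The upper bound covers nonlinear games and strongly connected, doubly stochastic networks, provided that the step-sizes are small enough for the given game and step-size ratio. For potential games, the factor is of exact order $J$.

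## I. Introduction

In an $N$-cluster game, the agents of each cluster cooperate to minimize the average of their costs, while the clusters compete [2]. Gradient-free methods for finding the Nash equilibrium (NE) of such games were developed in [3], [4]. Pang and Hu [1] combined Gaussian smoothing with gradient tracking and let each cluster choose its own constant step-size. Agent-level step-sizes were considered in [5]. The theorem in [1] bounds the limiting mean-square error under exact measurements, and its heterogeneity condition keeps all step-sizes within a factor 3 of each other. This leaves open what is lost when the step-sizes are far apart.

For a method driven by measured values, the answer should account for measurement errors. Bounded errors are well studied for a single optimizer [7], [8]. In a game whose largest and smallest step-sizes have ratio $R$, the classical weighted-norm argument (cf. [17]) still gives stability. However, it multiplies the effect of the errors on the squared distance to the NE by $R$. To our knowledge, the true factor has not been determined.

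The closest results concern linear evolution equations. Baillon [9] showed that maximal regularity in the supremum norm fails for every unbounded generator on a Hilbert space, which suggests that the factor is unbounded. Logarithmic bounds for related quantities appear in [10]. Our example draws on the non-symmetric operators of McIntosh [11] and on power-weighted trigonometric systems, as used by Nikolski [12]. Our upper bound combines three older ideas: interpolation classes of monotone operators [15], multipliers built from increments [14], and the Helson–Szegő angle between past and future [13].

*Contributions:* Consider smooth, strongly monotone games with condition number $\kappa>1$ and bounded, time-varying measurement errors.

1. We construct quadratic games in which uncoordinated step-sizes amplify the errors by an unbounded factor, however small the step-sizes are.
2. For sufficiently small step-sizes, we prove an upper bound with the same exponent for all nonlinear games. It replaces the factor $R$ by $\min\{N,\ln R\}^{2\beta+o(1)}$.
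3. We show that the exponent is $1$ for potential games, whereas $2\beta>1$. Thus the absence of a potential makes uncoordinated step-sizes strictly more costly.

*Notations:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf e_q$ for the $q$-th unit vector. The letters $c,C,J_0$ denote positive constants that depend only on $\kappa$ and may change between lines. Let $p_r(a)=a(a+1)\cdots(a+r-1)/r!$ be the coefficient of $z^r$ in $(1-z)^{-a}$. It is comparable to $(r+1)^{a-1}$, uniformly for $a$ in compact subsets of $(0,1]$.

## II. Problem Statement

### A. Problem Formulation

There are $N$ clusters, and cluster $i$ has $n_i$ agents. Agent $j$ of cluster $i$ has an action $x^i_j\in\mathbb R$ and a cost $f^i_j(\mathbf x)$, where $\mathbf x\in\mathbb R^n$ collects all actions and $n=\sum_i n_i$. Cluster $i$ minimizes $f^i=\frac1{n_i}\sum_jf^i_j$ over its own actions $\mathbf x^i$. The game mapping is $\Phi=(\nabla_{\mathbf x^i}f^i)_{i=1}^N$. The game is a *potential game* if $\Phi$ is a gradient. We keep the assumptions of [1].

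**Assumption 1.** Each cluster communicates over a strongly connected digraph whose weight matrix $\mathcal A^i=[a^i_{jl}]$ is doubly stochastic with positive diagonal.

It follows that $\bar\sigma=\max_i\|\mathcal A^i-\frac1{n_i}\mathbf 1\mathbf 1^\top\|<1$ [16, Lemma 1].

**Assumption 2.** Each $f^i_j$ is convex in $\mathbf x^i$ and has an $L$-Lipschitz gradient in $\mathbf x$.

**Assumption 3.** The mapping $\Phi$ is $\chi$-strongly monotone and $M$-Lipschitz, with $\kappa=M/\chi>1$.

The Lipschitz property already follows from Assumption 2; we only name its constant. The unique NE $\mathbf x^*$ is the zero of $\Phi$.

### B. Preliminaries

Fix a smoothing parameter $\mu>0$, and let $\zeta\sim\mathcal N(\mathbf 0,I_n)$.

**Lemma 1.** Let Assumptions 2 and 3 hold.

1. (See [6].) $\mathbb E[(f^i_j(\mathbf x+\mu\zeta)-f^i_j(\mathbf x))\zeta]/\mu=\mathbb E[\nabla f^i_j(\mathbf x+\mu\zeta)]$.
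2. The mapping $\Phi_\mu(\mathbf x)=\mathbb E[\Phi(\mathbf x+\mu\zeta)]$ is smooth, $\chi$-strongly monotone and $M$-Lipschitz. It is a gradient if $\Phi$ is. Its zero $\mathbf x^*_\mu$ satisfies $\|\mathbf x^*_\mu-\mathbf x^*\|\le\sqrt n\,\kappa\mu$.

*Proof of 2):* Gaussian convolution gives smoothness and preserves the other properties. Moreover, $\chi\|\mathbf x^*_\mu-\mathbf x^*\|\le\|\Phi_\mu(\mathbf x^*)\|\le M\mu\sqrt n$. ∎

## III. NE Seeking with Measurement Errors

### A. Algorithm

At time $t$, agent $j$ of cluster $i$ draws an independent copy $\zeta^i_{j,t}$ of $\zeta$ and forms
$$
g^i_{jk,t}=\frac{f^i_j(\mathbf x_t+\mu\zeta^i_{j,t})-f^i_j(\mathbf x_t)+e^i_{j,t}}{\mu}\,[\zeta^i_{j,t}]^i_k,\qquad |e^i_{j,t}|\le\delta. \tag{1}
$$
Here $[\cdot]^i_k$ is the coordinate of agent $k$ in cluster $i$. The error $e^i_{j,t}$ may be any measurable function of the time, the past and the current perturbations. Such errors are called *admissible*. The update laws of [1] are
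$$
\begin{aligned}
y^i_{jk,t+1}&=\sum_l a^i_{jl}y^i_{lk,t}-\alpha^i\varphi^i_{jk,t},\qquad x^i_{j,t+1}=y^i_{jj,t+1},\\
\varphi^i_{jk,t+1}&=\sum_l a^i_{jl}\varphi^i_{lk,t}+g^i_{jk,t+1}-g^i_{jk,t}.
\end{aligned}\tag{2}
$$
We take an arbitrary deterministic $\mathbf x_0$ and set $y^i_{jk,0}=x^i_{k,0}$ and $\varphi^i_{jk,0}=g^i_{jk,0}$.

Let $\alpha=\max_i\alpha^i$ and $R=\alpha/\min_i\alpha^i$. The step-sizes *occupy $J$ octaves* if $\lfloor\log_2(\alpha/\alpha^i)\rfloor$ takes $J$ distinct values. Then $J\le\min\{N,1+\log_2R\}$. We measure errors in the unit
$$E_0=\frac{N\delta^2}{\chi^2\mu^2}.$$
With a common step-size, the worst-case contribution of the errors is of order $E_0$ (Remark 2).

### B. Main Results

Recall that $\beta=1-\frac1\pi\arcsin(1/\kappa)\in(\frac12,1)$.

**Theorem 1 (lower bound).** Let $M>\chi>0$ and $J_0\le J\le N/2$. Take any cluster sizes and any networks satisfying Assumption 1. Give the first $N-J$ clusters a step-size $\alpha\le\chi/M^2$, and give the others the step-sizes $\alpha J^{-2},\alpha J^{-4},\dots,\alpha J^{-2J}$. There is a quadratic game, independent of $\alpha$ and satisfying Assumptions 2 and 3 with $L=2M$, such that for all $\mu,\delta>0$ some admissible errors yield
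$$
\limsup_{t\to\infty}\mathbb E\|\mathbf x_t-\mathbf x^*\|^2\ge c\,\frac{J^{2\beta}}{\ln J}\,E_0 .
$$
There is also a quadratic potential game with the same properties and the lower bound $cJE_0$. In both games $\mathbf x^*_\mu=\mathbf x^*$.

**Theorem 2 (upper bound).** Let Assumptions 1–3 hold, and let the step-sizes occupy $J$ octaves. If $\alpha$ is sufficiently small, then for all admissible errors
$$
\limsup_{t\to\infty}\mathbb E\|\mathbf x_t-\mathbf x^*_\mu\|^2\le C\,J^{2\beta}\ln(eJ)\,E_0+\mathcal O(\alpha).
$$
For potential games, the first term can be replaced by $CJE_0$. The threshold on $\alpha$ and the constant in $\mathcal O(\alpha)$ may depend on the game, the networks, $\mu$, $\delta$ and $R$, but not on the errors.

By Lemma 1, the same bound holds for $\mathbf x^*$ after adding $2n\kappa^2\mu^2$.

To combine the theorems, fix $\chi$ and $M$, and let $\Xi(N,R)$ be the smallest number such that
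$$
\limsup_{\alpha\to0}\ \sup_{\text{errors}}\ \limsup_{t\to\infty}\mathbb E\|\mathbf x_t-\mathbf x^*_\mu\|^2\le\Xi(N,R)\,E_0
$$
for all $N$-cluster games and networks satisfying Assumptions 1–3, all $\mu,\delta>0$, and all fixed proportions $\alpha^i/\alpha\in[1/R,1]$.

**Corollary 1.** If $K=\min\{N,\ln R\}\ge J_0$, then
$$c\,K^{2\beta}/(\ln K)^3\le\Xi(N,R)\le C\,K^{2\beta}\ln K .$$

*Proof:* Use Theorem 2 with $J\le CK$. Then use Theorem 1 with $J=\lfloor K/(2\ln K)\rfloor$, for which $J\le N/2$ and $J^{2J}\le R$. ∎

**Remark 1.** The condition in [1] is $\|\boldsymbol\alpha-\bar\alpha\mathbf 1\|<\frac{\chi}{2\sqrt nL}\|\bar\alpha\mathbf 1\|$, where $\boldsymbol\alpha$ lists the agents' step-sizes and $\bar\alpha$ is their mean. Since $\chi\le L$, it forces $R<3$. By Corollary 1, the error remains $\mathcal O(E_0)$ in the small-step limit, uniformly over the class, exactly when $\min\{N,R\}$ stays bounded.

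## IV. Convergence Analysis

Dividing the costs and errors by $\chi$ and multiplying the step-sizes by $\chi$ leaves the actions unchanged. Hence we assume $\chi=1$ and $M=\kappa$.

Let $D$ be the diagonal matrix of step-sizes, and put
$$|\mathbf u|_-^2=\langle\mathbf u,D^{-1}\mathbf u\rangle,\qquad |\mathbf u|_+^2=\langle\mathbf u,D\mathbf u\rangle .$$
In Sections IV-A and IV-B, $D$ has one entry per cluster. Afterwards it has one entry per agent.

### A. Auxiliary Analysis for the Lower Bound

For $0<\gamma<1/2$, define the $J\times J$ matrix
$$[S]_{jl}=\frac{\sin\pi\gamma}{\pi(j-l+\gamma)},$$
and put $S=I$ for $\gamma=0$. Let $S_q$ be its leading $q\times q$ block. Let $\mathbf d_q\in\mathbb R^J$ be $S_q^{-1}\mathbf e_q$, padded with zeros.

**Lemma 2.** We have $\|S\|\le1$ and $\langle S\mathbf u,\mathbf u\rangle\ge\cos(\pi\gamma)\|\mathbf u\|^2$. Moreover, $\|\sum_{q=1}^J\mathbf d_q\|\ge cJ^{\gamma+1/2}$ if $\gamma=0$ or $\gamma\in[\gamma_*/2,\gamma_*]$, where $\gamma_*=\beta-\frac12=\frac1\pi\arccos(1/\kappa)$.

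*Proof:* The case $\gamma=0$ is immediate. Otherwise $S$ is a Toeplitz matrix with symbol $e^{\mathrm i\gamma(\pi-\theta)}$, $0<\theta<2\pi$. The symbol has modulus 1 and real part at least $\cos\pi\gamma$, which gives the first two claims.

Computing residues gives
$$
\frac{\prod_{j=1}^{q-1}(s-j)}{\prod_{l=1}^{q}(s-l+\gamma)}=\sum_{l=1}^q\frac{p_{l-1}(1-\gamma)\,p_{q-l}(\gamma)}{s-l+\gamma}.
$$
The left side vanishes at $s=1,\dots,q-1$ and equals $1/(q\,p_q(\gamma))$ at $s=q$. Therefore, for $l\le q$,
$$
[\mathbf d_q]_l=\frac{\pi\,q\,p_q(\gamma)}{\sin\pi\gamma}\,p_{l-1}(1-\gamma)\,p_{q-l}(\gamma)\ge c\Big(\frac ql\Big)^{\gamma}(q-l+1)^{\gamma-1}\ge cJ^{\gamma-1}. \tag{3}
$$
For each $l\le J/2$, summing over $q=l,\dots,J$ gives at least $cJ^\gamma$. The last claim follows. ∎

We next couple $S$ to the $N_0=N-J$ fast clusters. Their role is to turn errors that are small for each cluster into a large push on one slow cluster. Let $H\in\mathbb R^{N_0\times J}$ consist of $J$ columns of the orthogonal discrete cosine matrix. Then $H^\top H=I$, and all entries of $H$ are bounded in absolute value by $\sqrt{2/N_0}\le2/\sqrt N$.

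Put $\nu=(\kappa+1)/2$, $d=(\kappa-1)/2$ and $\eta=\kappa-\epsilon^2-\epsilon^2/d$, and define
$$
A=\begin{bmatrix}\nu I&-\epsilon H\\-\epsilon H^\top&\eta S+(\epsilon^2/\nu)I\end{bmatrix}.
$$
We use two choices of parameters.

- *General game:* Take $\epsilon^2=1/\ln J$ and $\cos\pi\gamma=(1+\epsilon^2/d)/\eta$. For $J\ge J_0$, we have $\gamma\in[\gamma_*/2,\gamma_*]$ and $\gamma\ge\gamma_*-C/\ln J$. Hence $J^{\gamma+1/2}\ge cJ^\beta$.
- *Potential game:* Take $\gamma=0$ and a constant $\epsilon>0$ with $\eta\ge1+\epsilon^2/d$. Then $A$ is symmetric.

**Lemma 3.** In both cases, $\langle A\mathbf u,\mathbf u\rangle\ge\|\mathbf u\|^2$ and $\|A\|\le\kappa$.

*Proof:* Split $\mathbf u=(\mathbf u',\mathbf u'')$ according to the blocks. Since $2\epsilon\|\mathbf u'\|\|\mathbf u''\|\le d\|\mathbf u'\|^2+(\epsilon^2/d)\|\mathbf u''\|^2$,
$$\langle A\mathbf u,\mathbf u\rangle\ge(\nu-d)\|\mathbf u'\|^2+(\eta\cos\pi\gamma-\epsilon^2/d)\|\mathbf u''\|^2\ge\|\mathbf u\|^2 .$$
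The norms of the four blocks are bounded by the entries of
$$\begin{bmatrix}\nu&\epsilon\\ \epsilon&\eta+\epsilon^2\end{bmatrix}=\kappa I-\begin{bmatrix}d&-\epsilon\\-\epsilon&\epsilon^2/d\end{bmatrix}.$$
The subtracted matrix is positive semidefinite. So this nonnegative symmetric matrix has norm at most $\kappa$. ∎

For $0\le q\le J$, let $A_q$ be the leading $(N_0+q)\times(N_0+q)$ block of $A$, and let $G_q$ be $A_q^{-1}$ padded with zeros. Define
$$G(z)=(zD^{-1}+A)^{-1},\qquad z_q=\alpha J^{-2q-1},\qquad \mathbf h_q=(H\mathbf e_q,\mathbf 0)\quad(q\ge1).$$

**Lemma 4.** For the step-sizes of Theorem 1,
$$
\Big\|\sum_{q=1}^J\big(G(z_q)-G(z_{q-1})\big)\mathbf h_q\Big\|\ge c\,\epsilon J^{\gamma+1/2}-10\kappa^2 .
$$

*Proof:* The first $N_0+q$ diagonal entries of $z_qD^{-1}$ are at most $1/J$, and the others are at least $J$. Let $\mathbf h$ be a unit vector and $\mathbf u=G(z_q)\mathbf h$. Lemma 3 gives $\|\mathbf u\|\le1$.

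Split $\mathbf u=(\mathbf u',\mathbf u'')$ and $\mathbf h=(\mathbf h',\mathbf h'')$ after coordinate $N_0+q$. The last rows of $z_qD^{-1}\mathbf u=\mathbf h-A\mathbf u$ give $\|\mathbf u''\|\le(1+\kappa)/J$. The first rows then give $\|A_q\mathbf u'-\mathbf h'\|\le(1+\kappa+\kappa^2)/J$. Since $\|A_q^{-1}\|\le1$,
$$\|G(z_q)-G_q\|\le5\kappa^2/J. \tag{4}$$

Next, eliminate the first $N_0$ coordinates in $A_q$. The Schur complement is $\eta S_q$. Hence the last $J$ coordinates of $G_q\mathbf h_q$ equal $\frac{\epsilon}{\nu\eta}\mathbf d_q$. Those of $G_{q-1}\mathbf h_q$ vanish, because $H\mathbf e_q$ is orthogonal to the first $q-1$ columns of $H$. Summing over $q$ and applying (4) and Lemma 2 completes the proof. ∎

### B. Proof of Theorem 1

Give every agent of cluster $i$ the cost
$$
f^i_j(\mathbf x)=x^i_1\Big(\sum_{l=1}^N[A]_{il}\,x^l_1-\tfrac12[A]_{ii}\,x^i_1\Big)+\tfrac12\sum_{k\ge2}(x^i_k)^2 .
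$$
The game mapping acts as $A$ on the first agents' actions and as the identity on the others. By Lemma 3, Assumptions 2 and 3 hold with $L=2\kappa$. Also $\mathbf x^*=\mathbf x^*_\mu=\mathbf 0$.

Let $\mathbf w_t\in\mathbb R^N$ be any deterministic sequence with entries bounded in absolute value by $\sqrt{2/\pi}\,\delta/\mu$. The errors
$$e^i_{j,t}=\mu\sqrt{\pi/2}\,[\mathbf w_t]_i\operatorname{sign}([\zeta^i_{j,t}]^i_1)$$
are admissible. Put $\mathbf m_t=(\mathbb E x^i_{1,t})_{i=1}^N$. By Lemma 1, $\mathbb E g^i_{j1,t}=[A\mathbf m_t+\mathbf w_t]_i$ for every $j$. Induction in (2) gives $\mathbb E\varphi^i_{j1,t}=\mathbb Eg^i_{j1,t}$ and $\mathbb Ey^i_{j1,t}=[\mathbf m_t]_i$. Thus
$$\mathbf m_{t+1}=\mathbf m_t-D(A\mathbf m_t+\mathbf w_t). \tag{5}$$
Since $\alpha\kappa^2\le1$, we have $|(I-DA)\mathbf u|_-^2\le|\mathbf u|_-^2-\|\mathbf u\|^2$. Hence $I-DA$ is a strict contraction in $|\cdot|_-$.

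We first design the input on the integers $t\le0$. Let $\theta_q(t)=(1+z_q)^t$, so that $0<\theta_0(t)\le\dots\le\theta_J(t)\le1$. With $\omega=\sqrt{N/(2\pi)}\,\delta/\mu$, set
$$\bar{\mathbf w}_t=-\omega\sum_{q=1}^J\big(\theta_q(t)-\theta_{q-1}(t)\big)\mathbf h_q .$$
The coefficients $\theta_q-\theta_{q-1}$ are nonnegative and sum to at most 1. So the entries of $\bar{\mathbf w}_t$ are bounded by $2\omega/\sqrt N=\sqrt{2/\pi}\,\delta/\mu$, as required.

For the input $-(1+z)^t\mathbf h$, the sequence $(1+z)^tG(z)\mathbf h$ solves (5). By linearity,
$$\bar{\mathbf m}_t=\omega\sum_{q=1}^J\big(\theta_q(t)G(z_q)-\theta_{q-1}(t)G(z_{q-1})\big)\mathbf h_q$$
is a bounded solution of (5) for the input $\bar{\mathbf w}_t$.

Now repeat this input over longer and longer periods: set $\mathbf w_t=\bar{\mathbf w}_{t-r^2}$ for $(r-1)^2\le t<r^2$ and $r\ge1$. The contraction property gives $\mathbf m_{r^2}\to\bar{\mathbf m}_0$. By Jensen's inequality and Lemma 4, for $J\ge J_0$,
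$$
\limsup_{t\to\infty}\mathbb E\|\mathbf x_t\|^2\ge\|\bar{\mathbf m}_0\|^2\ge c\,\epsilon^2J^{2\gamma+1}E_0 .
$$
The two choices of $(\epsilon,\gamma)$ give the two claims. ∎

### C. Auxiliary Analysis for the Upper Bound

Let $F(\mathbf u)=\Phi_\mu(\mathbf x^*_\mu+\mathbf u)$. We first study the flow
$$\dot{\mathbf z}=-D\big(F(\mathbf z)+\mathbf w(t)\big),\qquad\mathbf z(0)=\mathbf 0,\qquad\|\mathbf w(t)\|\le\Delta, \tag{6}$$
with $\mathbf w$ piecewise constant. We extend $\mathbf z$ and $\mathbf w$ by zero to $t<0$. Strong monotonicity gives
$$\frac{\mathrm d}{\mathrm dt}|\mathbf z|_-^2\le-\|\mathbf z\|^2+\Delta^2,\qquad\text{and hence}\qquad\|\mathbf z(t)\|^2\le R\Delta^2. \tag{7}$$
Our aim is to improve the factor $R$. Replacing $F$ by $F(\Delta\,\cdot)/\Delta$, we assume $\Delta=1$ in Lemmas 5–8. (If $\Delta=0$, then $\mathbf z\equiv\mathbf 0$.) Define
$$\mathcal K(\tau,\mathbf x)=\inf_{\mathbf u}\big\{|\mathbf x-\mathbf u|_-+\tau|F(\mathbf u)|_+\big\},\qquad\tau>0 .$$

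**Lemma 5.** If $\dot{\mathbf y}=-DF(\mathbf y)$, then $\tau|F(\mathbf y(\tau))|_+\le\sqrt3\,\kappa\,\mathcal K(\tau,\mathbf y(0))$.

*Proof:* Fix $\mathbf u$. Put $\mathbf r=\mathbf y-\mathbf u$, $\ell=|F(\mathbf u)|_+$ and $k=|\mathbf r(0)|_-+\tau\ell$. Then
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\mathbf r|_-^2\le-\|\mathbf r\|^2+\ell|\mathbf r|_- .$$
Hence $|\mathbf r|_-\le k$ on $[0,\tau]$, and $\int_0^\tau\|\mathbf r\|^2\mathrm dt\le k^2$.

The velocity $\mathbf v=\dot{\mathbf y}$ satisfies $\dot{\mathbf v}=-D\nabla F(\mathbf y)\mathbf v$. So $\frac{\mathrm d}{\mathrm dt}|\mathbf v|_-^2\le-2\|\mathbf v\|^2$. Also,
$$|\mathbf v|_-^2=-\langle F(\mathbf y),\mathbf v\rangle\le\kappa\|\mathbf r\|\|\mathbf v\|+\ell|\mathbf v|_-,$$
which implies $|\mathbf v|_-^2\le2\kappa\|\mathbf r\|\|\mathbf v\|+\ell^2$. Therefore
$$
\tfrac{\mathrm d}{\mathrm dt}\big(t^2|\mathbf v|_-^2\big)\le4\kappa t\|\mathbf r\|\|\mathbf v\|+2t\ell^2-2t^2\|\mathbf v\|^2\le2\kappa^2\|\mathbf r\|^2+2t\ell^2 .
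$$
Integration gives $\tau^2|\mathbf v(\tau)|_-^2\le3\kappa^2k^2$. Since $|\mathbf v|_-=|F(\mathbf y)|_+$, taking the infimum over $\mathbf u$ completes the proof. ∎

**Lemma 6.** For all $T$ and $\tau>0$, $\mathcal K(\tau,\mathbf z(T))<5\kappa\sqrt\tau$.

*Proof:* Let $\Lambda=\sup_{T,\tau}\mathcal K(\tau,\mathbf z(T))/\sqrt\tau$. The choices $\mathbf u=\mathbf 0$ and $\mathbf u=\mathbf x$ give $\mathcal K(\tau,\mathbf x)^2\le\tau|\mathbf x|_-|F(\mathbf x)|_+$. So $\Lambda<\infty$ by (7).

Put $\tau'=12\kappa^2\tau$. Let $\mathbf y$ solve the unperturbed flow with $\mathbf y(0)=\mathbf z(T-\tau')$. The difference $\mathbf r(t)=\mathbf z(T-\tau'+t)-\mathbf y(t)$ satisfies
$$\tfrac{\mathrm d}{\mathrm dt}|\mathbf r|_-^2\le-2\|\mathbf r\|^2+2\|\mathbf r\|\le\tfrac12 .$$
Choosing $\mathbf u=\mathbf y(\tau')$ and using Lemma 5,
$$
\mathcal K(\tau,\mathbf z(T))\le\sqrt{\tau'/2}+\frac{\tau}{\tau'}\sqrt3\,\kappa\Lambda\sqrt{\tau'}=\Big(\sqrt6\,\kappa+\frac\Lambda2\Big)\sqrt\tau .
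$$
Hence $\Lambda\le2\sqrt6\,\kappa<5\kappa$. ∎

Fix $T$ and write $\mathbf x=\mathbf z(T)$. Order the occupied octaves from slowest to fastest. Let $\Pi_j$ project onto the coordinates in the first $j$ of them, so that $\Pi_0=0$ and $\Pi_J=I$. By strong monotonicity, there is a unique $\mathbf u_j$ with
$$\Pi_j\mathbf u_j=\Pi_j\mathbf x,\qquad(I-\Pi_j)F(\mathbf u_j)=\mathbf 0 .$$
This is the equilibrium of the faster clusters when the slower ones are frozen at $\mathbf x$. In particular, $\mathbf u_0=\mathbf 0$ and $\mathbf u_J=\mathbf x$. For $1\le j\le J$, put
$$\mathbf a_j=\mathbf u_j-\mathbf u_{j-1},\qquad\mathbf b_j=F(\mathbf u_j)-F(\mathbf u_{j-1}).$$

**Lemma 7.** We have $\langle\mathbf b_j,\mathbf a_l\rangle=0$ for $l>j$, and $\|\mathbf a_j\|\le26\kappa^2$.

*Proof:* The first claim follows from $\Pi_j\mathbf b_j=\mathbf b_j$ and $\Pi_{l-1}\mathbf a_l=\mathbf 0$.

Let the $j$-th octave be $(a,2a]$. Lemma 6 with $\tau=1/a$ gives a point $\mathbf u$ with $|\mathbf x-\mathbf u|_-\le5\kappa/\sqrt a$ and $|F(\mathbf u)|_+\le5\kappa\sqrt a$. Thus, for $l\in\{j-1,j\}$,
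$$\|\Pi_l(\mathbf u_l-\mathbf u)\|\le5\sqrt2\,\kappa,\qquad\|(I-\Pi_l)(F(\mathbf u_l)-F(\mathbf u))\|\le5\kappa .$$
Splitting the inner product by $\Pi_l$ gives
$$\|\mathbf u_l-\mathbf u\|^2\le\langle F(\mathbf u_l)-F(\mathbf u),\mathbf u_l-\mathbf u\rangle\le(5\sqrt2\,\kappa^2+5\kappa)\|\mathbf u_l-\mathbf u\| .$$
So both $\mathbf u_{j-1}$ and $\mathbf u_j$ lie within $13\kappa^2$ of $\mathbf u$. ∎

The triangle inequality now gives $\|\mathbf x\|\le CJ$. The next lemma uses the orthogonality in Lemma 7 to obtain the sharp exponent.

**Lemma 8.** We have $\|\mathbf x\|^2\le CJ^{2\beta}\ln(eJ)$. If $F$ is a gradient, then $\|\mathbf x\|^2\le CJ$.

*Proof:* By Lemma 7, $\Sigma=\sum_j\langle\mathbf b_j,\mathbf a_j\rangle\le CJ$.

Suppose first that $F=\nabla P$. Since $\langle F(\mathbf u_{j-1}),\mathbf a_j\rangle=0$, convexity gives $P(\mathbf u_j)-P(\mathbf u_{j-1})\le\langle\mathbf b_j,\mathbf a_j\rangle$. Hence $\frac12\|\mathbf x\|^2\le P(\mathbf x)-P(\mathbf 0)\le\Sigma$.

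For general $F$, fix $0<s<1/2$ and let $\phi(\theta)=|1-e^{\mathrm i\theta}|^{-2s}$. We have $p_m(s)=\frac{\sin\pi s}{\pi}\int_0^1t^{m+s-1}(1-t)^{-s}\mathrm dt$. So the Fourier coefficients of $\phi$ of orders $\pm r$, for $r\ge0$, are
$$
\rho_r=\sum_{m\ge0}p_m(s)p_{m+r}(s)=\frac{\sin\pi s}{\pi}\int_0^1t^{r+s-1}(1-t)^{-2s}\,\mathrm dt. \tag{8}
$$
Since $t^r=\sum_{h\ge1}(h-r)_+t^{h-1}(1-t)^2$, we can write $\rho_r=\sum_{h\ge1}\lambda_h(h-r)_+$ with $\lambda_h\ge0$.

Extend $\mathbf a_j$ and $\mathbf b_j$ by zero to all integers $j$. For an integer interval $\mathcal I$, let $\mathbf a_{\mathcal I}=\sum_{j\in\mathcal I}\mathbf a_j$, and define $\mathbf b_{\mathcal I}$ likewise. Exactly $(h-|j-l|)_+$ intervals of length $h$ contain both $j$ and $l$. Therefore
$$
Q(\mathbf b,\mathbf a):=\sum_{j,l}\rho_{|j-l|}\langle\mathbf b_j,\mathbf a_l\rangle=\sum_{h\ge1}\lambda_h\sum_{|\mathcal I|=h}\langle\mathbf b_{\mathcal I},\mathbf a_{\mathcal I}\rangle .
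$$
Every pair $(\mathbf a_{\mathcal I},\mathbf b_{\mathcal I})$ has the form $(\mathbf u-\mathbf u',F(\mathbf u)-F(\mathbf u'))$. Moreover, the intervals containing $\{1,\dots,J\}$ have total weight $\rho_{J-1}$. It follows that
$$
\rho_{J-1}\|\mathbf x\|^2\le Q(\mathbf a,\mathbf a)\le Q(\mathbf b,\mathbf a),\qquad Q(\mathbf b,\mathbf b)\le\kappa^2Q(\mathbf a,\mathbf a). \tag{9}
$$

Now let $\hat{\mathbf a}(\theta)=\sum_l\mathbf a_le^{\mathrm il\theta}$, and define $\hat{\mathbf b}$ likewise. Then $Q(\mathbf b,\mathbf a)=\frac1{2\pi}\int_0^{2\pi}\phi\,\hat{\mathbf b}^{\mathsf H}\hat{\mathbf a}\,\mathrm d\theta$, where $\mathsf H$ denotes the conjugate transpose.

By Lemma 7, $\hat{\mathbf b}^{\mathsf H}\hat{\mathbf a}$ has only nonpositive frequencies, and its mean is $\Sigma$. The integrable function $\psi(\theta)=(1-e^{-\mathrm i\theta})^{-2s}$ also has only nonpositive frequencies, and its mean is 1. Hence
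$$\frac1{2\pi}\int_0^{2\pi}\psi\,\hat{\mathbf b}^{\mathsf H}\hat{\mathbf a}\,\mathrm d\theta=\Sigma .$$
Furthermore, $\psi=\phi e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi s$, so
$$|\phi-\cos(\pi s)\psi|^2=\phi^2\big(1-2\cos\pi s\cos\vartheta+\cos^2\pi s\big)\le\phi^2\sin^2\pi s .$$
The Cauchy–Schwarz inequality now gives
$$Q(\mathbf b,\mathbf a)\le\sin(\pi s)\sqrt{Q(\mathbf a,\mathbf a)Q(\mathbf b,\mathbf b)}+\cos(\pi s)\,\Sigma .$$
Together with (9), this shows that whenever $\kappa\sin\pi s<1$,
$$(1-\kappa\sin\pi s)\,\rho_{J-1}\|\mathbf x\|^2\le CJ. \tag{10}$$

Finally, put $s_*=1-\beta$, so that $\kappa\sin\pi s_*=1$, and choose $s=s_*\big(1-\frac1{2\ln(eJ)}\big)$. Then $1-\kappa\sin\pi s\ge c/\ln(eJ)$. The beta integral (8) gives $\rho_{J-1}\ge cJ^{2s-1}\ge cJ^{1-2\beta}$. Substituting into (10) proves the claim. ∎

It remains to compare the algorithm with the flow. Let $\mathcal H_t$ be the history before the perturbations of time $t$ are drawn. The errors in (1) produce the bias $\mathbf w_t\in\mathbb R^n$ with blocks
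$$\mathbf w^i_t=\frac1{n_i\mu}\sum_j\mathbb E\big[e^i_{j,t}[\zeta^i_{j,t}]^i\,\big|\,\mathcal H_t\big].$$
Testing against unit vectors gives $\|\mathbf w^i_t\|\le\sqrt{2/\pi}\,\delta/\mu$. Let $\mathbf z$ solve (6) with $\mathbf w(t)=\mathbf w_{\lfloor t\rfloor}$ and $\Delta^2=2E_0/\pi$.

**Lemma 9.** For sufficiently small $\alpha$, $\limsup_{t\to\infty}\mathbb E\|\mathbf x_t-\mathbf x^*_\mu-\mathbf z(t)\|^2=\mathcal O(\alpha)$, with the dependence stated in Theorem 2.

*Proof:* Assume $\alpha\le1$. Let $B$ denote constants depending on the game, the networks, $\mu$, $\delta$ and $R$.

Let $\bar{\mathbf y}_t$ and $\bar{\mathbf g}_t$ collect the averages over $j$ of $y^i_{jk,t}$ and $g^i_{jk,t}$. Double stochasticity shows that $\varphi^i_{jk,t}-g^i_{jk,t}$ averages to zero over $j$. Hence $\bar{\mathbf y}_{t+1}=\bar{\mathbf y}_t-D\bar{\mathbf g}_t$. By Lemma 1,
$$\bar{\mathbf g}_t=\Phi_\mu(\mathbf x_t)+\mathbf w_t+\boldsymbol\xi_t,\qquad\mathbb E[\boldsymbol\xi_t|\mathcal H_t]=\mathbf 0 .$$
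Put $\mathbf v_t=\bar{\mathbf y}_t-\mathbf x^*_\mu-\mathbf z(t)$, and define
$$V_t=\alpha\,\mathbb E|\mathbf v_t|_-^2,\qquad Y_t=\mathbb E\sum_{i,j,k}(y^i_{jk,t}-\bar y^i_{k,t})^2,\qquad W_t=\mathbb E\sum_{i,j,k}(\varphi^i_{jk,t}-g^i_{jk,t})^2 .$$
Then $V_t/R\le\mathbb E\|\mathbf v_t\|^2\le V_t$ and $\mathbb E\|\mathbf x_t-\bar{\mathbf y}_t\|^2\le Y_t$. By (1), Assumption 2 and (7), the second moments of all $g^i_{jk,t}$, and thus of $\boldsymbol\xi_t$, are at most $B(1+V_t+Y_t)$.

By (6) and (7), $\|\dot{\mathbf z}\|\le B\alpha$. Integrating (6) over $[t,t+1]$, we obtain
$$\mathbf v_{t+1}=\mathbf v_t-D\big(F(\mathbf z(t)+\mathbf v_t)-F(\mathbf z(t))+\mathbf r_t+\boldsymbol\xi_t\big),$$
where $\mathbf r_t$ is $\mathcal H_t$-measurable and $\|\mathbf r_t\|\le\kappa\|\mathbf x_t-\bar{\mathbf y}_t\|+B\alpha$. Expanding the square and using strong monotonicity gives
$$V_{t+1}\le(1-\alpha/R)V_t+B\alpha Y_t+B\alpha^2(1+V_t+Y_t).$$

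For each $i$ and $k$, regard $\varphi$ and $g$ as vectors indexed by $j$. By (2),
$$\varphi_{t+1}-g_{t+1}=\mathcal A^i(\varphi_t-g_t)+(\mathcal A^i-I)g_t .$$
With $\varrho=(1+\bar\sigma^2)/2<1$, Young's inequality applied to this recursion and to that of $y$ yields
$$W_{t+1}\le\varrho W_t+B(1+V_t+Y_t),\qquad Y_{t+1}\le\varrho Y_t+B\alpha^2(1+V_t+Y_t+W_t).$$

Take the same $B$ in the three recursions, and set $U_t=V_t+Y_t+\frac{2B\alpha^2}{1-\varrho}W_t$. For small $\alpha$,
$$U_{t+1}\le\Big(1-\frac{\alpha}{2R}\Big)U_t+\mathcal O(\alpha^2).$$
So $\limsup_tU_t=\mathcal O(\alpha)$. The mean square in the lemma is at most $2V_t+2Y_t\le2U_t$. ∎

### D. Proof of Theorem 2

Lemma 8 applies to every sample path of $\mathbf w$. Restoring $\Delta$, it gives $\|\mathbf z(t)\|^2\le CJ^{2\beta}\ln(eJ)E_0$ for all $t$. For potential games it gives $\|\mathbf z(t)\|^2\le CJE_0$. The theorem follows from Lemma 9 and
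$$\|\mathbf x_t-\mathbf x^*_\mu\|^2\le2\|\mathbf z(t)\|^2+2\|\mathbf x_t-\mathbf x^*_\mu-\mathbf z(t)\|^2 .\qquad ∎$$

**Remark 2.** For a common step-size, (7) and Lemma 9 give the bound $\mathcal O(E_0)+\mathcal O(\alpha)$. The order $E_0$ is attained in (5) with $A=I$ and a constant bias. For arbitrary step-sizes, integrating (7) shows that the *time average* of $\|\mathbf z\|^2$ is at most $\Delta^2$. The amplification therefore consists of rare but recurring excursions. They are captured by the limit superior, which is the criterion used in [1].

## V. An Illustrative Example

We give closed-form values; no simulations are reported. For $\kappa=2$, we have $\gamma_*=1/3$ and $\beta=5/6$. The worst-case factor is $J^{5/3}$ up to a logarithm, compared with $J$ for potential games.

The mechanism is visible for $J=2$ and $\gamma=1/3$, where (3) gives
$$
S=\frac{\sqrt3}{2\pi}\begin{bmatrix}3&-3/2\\3/4&3\end{bmatrix},\qquad
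\mathbf d_1=\frac{2\pi}{\sqrt3}\begin{bmatrix}1/3\\0\end{bmatrix},\qquad
\mathbf d_2=\frac{2\pi}{\sqrt3}\begin{bmatrix}4/27\\8/27\end{bmatrix}.
$$
The errors first push the slower cluster, and the faster one follows, producing $\mathbf d_2$. They then push the faster cluster before the slower one can return, adding $\mathbf d_1$. These displacements have a positive inner product. By (3), the same is true of any two of the $J$ displacements. In our potential game they are orthogonal.

## VI. Conclusions

This work has determined the exponent with which uncoordinated constant step-sizes amplify bounded, time-varying measurement errors in the algorithm of [1]. For smooth, strongly monotone games and sufficiently small step-sizes, the worst-case factor in the limiting mean-square error is $\min\{N,\ln R\}^{2\beta+o(1)}$, with $\beta=1-\frac1\pi\arcsin(1/\kappa)$. Quadratic games attain this exponent, and nonlinear games cannot exceed it. The logarithmic gaps in Theorems 1 and 2 and in Corollary 1 remain open. We have also not optimized how the admissible step-size and the $\mathcal O(\alpha)$ term depend on $R$.
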